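# Local Exchanges in Multigraph Augmentation under Biconnectivity and General Edge-Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a multigraph with at least three vertices, and let $r(x,y)\ge 2$ be an integer requirement for each pair of vertices. A *solution* is a set of new edges, parallel edges allowed, whose addition makes $G$ biconnected and provides $r(x,y)$ edge-disjoint paths between every pair $x,y$. We show that a solution has minimum size if and only if no five or fewer of its edges can be replaced by a smaller number of edges. We also show that two minimum solutions differing in $d$ edges are joined by at most $7d$ steps through minimum solutions, each step replacing at most three edges. Two edges per step suffice if $r$ is uniform. The constants five and three are best possible. Without the biconnectivity requirement the same results hold with four in place of five. With triconnectivity in place of biconnectivity, both results fail for every constant, already for $r\equiv 8$.

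**Keywords:** undirected multigraph, edge-connectivity, biconnectivity, graph augmentation, edge-splitting, switching, local search.

## 1 Introduction

Throughout, $G=(V,E)$ is an undirected loopless multigraph with $|V|\ge3$, and $r$ assigns an integer $r(x,y)\ge2$ to each pair of vertices. We call $r$ *uniform* if it is constant. A multigraph on $V$ is *$r$-edge-connected* if every pair $x,y$ is joined by $r(x,y)$ edge-disjoint paths. Problem EVAP$(r,k)$ asks for a smallest set $F$ of new edges such that $G+F$ is $r$-edge-connected and $k$-vertex-connected. New edges may be parallel to each other or to old ones. Unless stated otherwise $k=2$, in which case the assumption $r\ge2$ loses no generality. Any loopless $F$ meeting the two requirements is a *solution* for $G$, and a smallest one is *optimal*.

Eswaran and Tarjan [4] solved the biconnectivity augmentation problem. Watanabe and Nakamura [18] solved edge-connectivity augmentation for uniform requirements, and Cai and Sun [2] treated it by edge-splitting. Frank [5] handled general requirements by means of Mader's splitting theorem [13]. Ishii, Nagamochi and Ibaraki [7] gave a min–max formula and a polynomial algorithm for EVAP$(r,2)$. They also solved EVAP$(\ell,3)$ in polynomial time for each fixed uniform requirement $\ell$ [6]. Later progress includes a near-linear time algorithm for uniform edge-connectivity [3] and fixed-parameter algorithms for connectivity augmentation [11].

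The algorithm of [7] has a global part and a local part. It first builds an $r$-edge-connected augmentation by edge-splitting, and then removes cut vertices by *switching* two new edges at a time. We ask whether local operations can do the whole job. Can every non-optimal solution be improved by changing a bounded number of its edges? Can every optimal solution be reached from every other one by such changes? The bounds should depend on neither $G$ nor $r$.

We answer both questions affirmatively and find the exact bounds: five edges for improvement (Theorem 3.1), and three edges for moving between optimal solutions, or two if $r$ is uniform (Theorem 3.3). Consequently, an optimal solution can be repaired by a bounded number of changes when an edge of $G$ is inserted or deleted. The proof also shows that, when all local edge-connectivities are at least two, the complete splitting in Mader's theorem is unique up to switchings of three edges. In Lovász's theorem [12] it is unique up to switchings of two edges (Theorem 8.1). No such bounds exist for EVAP$(8,3)$, although that problem is polynomially solvable.

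The closest earlier results that we know are Taylor's theorems [15, 16] that the connected realizations of a degree sequence, and its 2-connected simple realizations, are linked by switchings. There every edge may be switched, and there are no local requirements. Reconfiguration under edge-connectivity constraints has been studied for orientations [8], and local search gives approximation algorithms for weighted tree augmentation [17]. Undoing a few splittings and redoing them differently is a technique of Bang-Jensen, Gabow, Jordán and Szigeti [1]. The configurations of four cuts in Lemma 2.3 and Section 7 are relatives of the obstacles in [1, 10, 14].

Section 2 collects the tools. Section 3 describes a transformation in four steps and states the main theorems. Sections 4–7 justify the steps. Section 8 treats sharpness and other vertex-connectivity requirements, and Section 9 concludes.

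## 2 Preliminaries

### 2.1 Definitions

Edge sets are multisets. Auxiliary graphs may have loops, and a loop counts as a cycle. For a graph $K$ on $V$, let $c_K(X,Y)$ be the number of edges between disjoint sets $X$ and $Y$, and put $c_K(X)=c_K(X,V-X)$. Let $\Gamma_K(X)$ be the set of neighbors of $X$ outside $X$, and let $p(K)$ be the number of components of $K$. A *cut* is a set $X$ with $\emptyset\ne X\ne V$. A set $X$ is *connected* if $K[X]$ is. An edge is *inside* $X$ if both its ends are in $X$, and $i_N(X)$ counts the edges of $N$ inside $X$. Put
$$r(X)=\max\{r(x,y)\mid x\in X,\ y\notin X\},\qquad r(\emptyset)=r(V)=0.$$

Subdivide each edge of $K$, identify the edge with its subdividing vertex, and delete a vertex $v\in V$. The resulting components are the *$v$-branches* of $K$. Their number $b_K(v)$ is $p(K-v)$ plus the number of loops at $v$. We call $v$ *separating* if $b_K(v)\ge2$. A graph without separating vertices is *nonseparable*; this means loopless and biconnected. A graph is *feasible* if it is nonseparable and $r$-edge-connected. As in [7], an edge is *$v$-admissible* if it lies on a cycle of $K-v$.

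A *stub* is a half-edge located at a vertex. For a set $A$ of stubs, $A(X)$ is the number located in $X$. We often use the same letter for a stub and its location. The set of the $2|F|$ stubs of an edge set $F$ is $S(F)$. A *pairing* of $A$ is a partition of $A$ into pairs, regarded as a set of edges.

For a loopless graph $K$ and a pairing $N$ of $A$,
$$b_{K+N}(v)\ \ge\ \varphi_{K,A}(v):=p(K-v)+A(v)-|A|/2, \tag{2.1}$$
*with equality if and only if no edge of $N$ is $v$-admissible in $K+N$.* Indeed, if $N$ has $t$ loops at $v$, then $|A|/2-A(v)+t$ of its edges avoid $v$. Adding these to $K-v$ lowers the number of components by at most this amount, with equality exactly when all of them are bridges.

### 2.2 Covers and Lower Bounds

Put $h_{K,A}(X)=c_K(X)+A(X)-r(X)$ and $h_K=h_{K,\emptyset}$. Then $h_K(X)=h_K(V-X)$, and $K$ is $r$-edge-connected if and only if $h_K\ge0$.

The set function $r$ is skew-supermodular [5]: the sum $r(X)+r(Y)$ is at most $r(X\cap Y)+r(X\cup Y)$ or at most $r(X-Y)+r(Y-X)$. Hence, for $h=h_{K,A}$ and all $X,Y\subseteq V$, at least one of the following holds:
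$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)+2c_K(X-Y,Y-X), \tag{2.2}$$
$$h(X)+h(Y)\ge h(X-Y)+h(Y-X)+2c_K(X\cap Y,V-(X\cup Y))+2A(X\cap Y). \tag{2.3}$$
For uniform $r$, (2.2) holds whenever $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$, and (2.3) holds whenever $X-Y$ and $Y-X$ are nonempty. For any set $N$ of edges of $K$ we also have
$$h_{K-N,\,A\cup S(N)}(X)=h_{K,A}(X)+2i_N(X). \tag{2.4}$$

**Lemma 2.1** *Suppose that $h=h_{K,A}\ge0$ and that a cut $X$ is partitioned into nonempty sets $X_1,X_2$. Then*
$$h(X)+2c_K(X_1,X_2)\ \ge\ \max\bigl\{h(X_1)+h(X_2)+2,\ \min_i c_K(X_i)\bigr\}.$$
*In particular, every cut $X$ with $h(X)\le1$ is connected.*

**Proof:** We may assume $r(X)\le r(X_1)$. The left side is then at least $h(X_1)+c_K(X_2)+A(X_2)$, and $c_K(X_2)+A(X_2)\ge h(X_2)+2$. □

A nonempty set $X$ is a *fragment* of $K$ with *boundary* $v\notin X$ if $\Gamma_K(X)\subseteq\{v\}$ and $X\cup\{v\}\ne V$. In that case $V-X-v$ is a fragment too. A set $A$ of stubs *covers* $K$ if $h_{K,A}\ge0$ and every fragment contains a stub. This is a form of conditions (3.1) and (3.2) of [7].

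If $F$ is a solution for $K$, then $S(F)$ covers $K$. If $A$ covers $K$ and $g$ is an edge of $K$, then $A\cup S(g)$ covers $K-g$. This follows from (2.4), since a fragment of $K-g$ containing no end of $g$ is a fragment of $K$.

**Theorem 2.1** [7, Theorem 3.1] *An optimal solution for a loopless graph $K$ has size*
$$\max\{\lceil\hat\alpha(K)/2\rceil,\ \max_v p(K-v)-1\}.$$
*Here $\hat\alpha(K)$ is the largest total deficiency of a family of disjoint cuts, where a cut $X$ may be assigned the deficiency $r(X)-c_K(X)$ or, if $X\cup\Gamma_K(X)\neq V$, the deficiency $2-|\Gamma_K(X)|$.* □

A cover has at least as many stubs in a cut as either deficiency. Thus $\hat\alpha(K)\le|A|$ for every cover $A$.

### 2.3 Switching Two Edges

To *switch* edges $e=xx'$ and $f=yy'$ of a graph $H$ is to replace them by $xy,x'y'$ or by $xy',x'y$. Let $H'$ be the result of the first of these two switches. An *obstacle* for it is a cut $Z$ with $x,y\in Z$, $x',y'\notin Z$ and $h_H(Z)\le1$.

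The switch lowers the size of a cut only if the cut separates $\{x,y\}$ from $\{x',y'\}$, and then by two. So if $H$ is $r$-edge-connected, then $H'$ is $r$-edge-connected if and only if there is no obstacle. Moreover, by Lemma 2.1, an obstacle and its complement are then both connected in $H-e-f$. We also note:
$$\text{if $H$ is nonseparable, every $v$-branch of $H'$ contains a new edge.} \tag{2.5}$$
A branch without one would be a $v$-branch of $H$ not containing $e$.

Parts (i) and (ii) of the next lemma adapt Property 3.3 of [7] to graphs with loops.

**Lemma 2.2**

(i) *If $e$ lies on a cycle of $(H-f)-v$, then $b_{H'}(v)\le b_H(v)$, with strict inequality if $e$ and $f$ lie in different $v$-branches. In particular, $b_{H'}\le b_H$ if $e$ and $f$ lie on vertex-disjoint cycles.*

(ii) *If $H$ is $r$-edge-connected, $e$ is $v$-admissible and $f$ lies in another $v$-branch, then $H'$ is $r$-edge-connected, $b_{H'}\le b_H$, and $b_{H'}(v)<b_H(v)$.*

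(iii) *If $H$ is feasible and one switch of $e,f$ creates a separating vertex, then the other switch gives a feasible graph.*

**Proof:** (i) The vertices $x,x'$ lie in one $v$-branch $J$ of $H-e-f$. Restoring $e$ and $f$ merges the branches containing ends of $f$, or creates a new branch if $f$ is a loop at $v$. Adding the two new edges instead merges those branches with $J$ and creates none.

(ii) As $H$ has no bridge, $f$ lies on a cycle. This cycle stays in the branch of $f$ together with $v$, so it is disjoint from a cycle through $e$ in $H-v$. Now (i) gives the inequalities. If $Z$ were an obstacle, one of $Z$ and $V-Z$ would avoid $v$ and connect an end of $e$ to an end of $f$, which is impossible.

(iii) Suppose that the switch into $xy',x'y$ makes $v$ separating. By (2.5), $(H-e-f)-v$ has no $x$–$y$ path and no $x'$–$y'$ path. Hence the switch into $xy,x'y'$ has no obstacle.

Take a cycle of $H$ through $e$ and $f$. Deleting $e$ and $f$ leaves two vertex-disjoint paths, one of which avoids $v$. They must therefore join $x$ to $y'$ and $x'$ to $y$. Every vertex $w$ misses one of these paths, so $xy$ and $x'y'$ lie in the same $w$-branch of $H'$. By (2.5), $H'$ is nonseparable. □

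**Lemma 2.3** *Let $H$ be feasible, let $e$ be a bridge of $H-v$, and let $P,Q$ be the components of $(H-v)-e$. If $g$ lies on a cycle of $H[P\cup\{v\}]$ and $g'$ lies on a cycle of $H[Q]$, then one of the two switches of $g,g'$ gives a feasible graph.*

**Proof:** Both switches give nonseparable graphs by Lemma 2.2(i). Suppose that both have obstacles. The two obstacles divide $V$ into four sets $U_1,\dots,U_4$, which we number cyclically so that $v\in U_4$. The union of two consecutive sets has $h_H\le1$. One of $g,g'$, call it $g_1$, joins $U_1$ to $U_3$, and the other, $g_2$, joins $U_2$ to $U_4$. By (2.2) or (2.3), two opposite sets have $h_H=0$, and the other two are joined by exactly one edge. Let $P_i\in\{P,Q\}$ and $C_i$ be the side and the cycle belonging to $g_i$.

The sets $U_1\cup U_2$ and $U_2\cup U_3$ are connected, avoid $v$, and meet both $P$ and $Q$. So $e$ is inside both, hence inside $U_2$. Their intersections with $P_1$ are connected as well. Thus $U_2\cap P_1$ is left by $e$, by an edge to $U_1$, and by an edge to $U_3$. The set $U_2\cap P_2$ is left by $e$ and by two edges of $C_2$. Lemma 2.1 gives $h_H(U_2)\ge3-2=1$.

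Consequently $h_H(U_1)=h_H(U_3)=0$, and $g_2$ is the only edge between $U_2$ and $U_4$. The connected sets $U_1,U_3$ avoid $v$ and $e$, so they lie in $P_1$. But then $C_2$ lies in $U_2\cup U_4$ and contains a second edge between these sets, a contradiction. □

### 2.4 Edge-Splitting

Regard the stubs as edges to an extra vertex $s$. A pairing is then a complete splitting at $s$. Since $r\ge2$, Mader's theorem takes the following form.

**Theorem 2.2** [13] *If $|A|$ is even and $h_{K,A}\ge0$, then $K+N$ is $r$-edge-connected for some pairing $N$ of $A$.* □

The next lemma is a degree-specified form of the switching argument of [7]. For biconnectivity alone, compare [9].

**Lemma 2.4** *Let $K$ be loopless and $|A|$ even. Under either of the following conditions, some pairing of $A$ is a solution for $K$.*

(a) *$A$ covers $K$, and $\varphi_{K,A}(v)\le1$ for all $v$.*

(b) *$h_{K,A}\ge0$, and for each $v$ there is a pairing $N_v$ of $A$ with $b_{K+N_v}(v)=1$.*

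**Proof:** The existence of $N_v$ puts a stub in each fragment with boundary $v$, and gives $\varphi_{K,A}(v)\le1$ by (2.1). So (b) implies (a).

Assume (a). Among the pairings $N$ for which $H=K+N$ is $r$-edge-connected, choose one minimizing $\sum_v b_H(v)$. Suppose that $v$ is separating. We claim that each $v$-branch contains an edge of $N$. This is clear for a loop at $v$. If $H-v$ is disconnected, each of its components is a fragment of $K$ and contains a stub. If $H-v$ is connected, then $A\ne\emptyset$ because there is a loop at $v$, and $A(v)\le|A|/2$ by (a). So $V-v$ contains a stub. This proves the claim.

By (2.1), some edge of $N$ is $v$-admissible. Switching it with an edge of $N$ in another branch contradicts the choice of $N$, by Lemma 2.2(ii). □

## 3 Transforming Solutions by Local Exchanges

Each of the following operations leads from a solution to a solution.

- A *$j$-reduction* deletes at most $j$ edges and adds fewer edges than it deletes.
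- A *$j$-exchange* replaces at most $j$ edges by the same number of edges.
- A *$j$-switching* is a $j$-exchange that preserves all degrees.

Thus a 2-switching is a switch of two edges that preserves feasibility. We write $d_F(v)$ for the degree of $v$ in $F$. The properties stated within the procedure below are proved in Sections 4–7.

**Procedure EV-EXCHANGE**

**Input:** A solution $F$ and an optimal solution $F^*$ for $G$.

**Output:** A sequence of reductions and exchanges leading from $F$ to $F^*$.

**Step I (Reducing the size):** Apply 5-reductions to $F$ as long as possible.

**Property 3.1** *Every non-optimal solution admits a 5-reduction.*

Now $F$ is optimal. Move the common edges of $F$ and $F^*$ into $G$. What remains of $F$ and $F^*$ are optimal solutions for the new $G$.

**Step II (Adjusting the degrees):** Apply the next property until $d_F=d_{F^*}$.

**Property 3.2** *Let $F,F^*$ be optimal and $d_F(u)>d_{F^*}(u)$. With at most two 2-exchanges one can lower $d_F(u)$ by one and raise $d_F(w)$ by one, for some $w$ with $d_F(w)<d_{F^*}(w)$, leaving the other degrees unchanged.*

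**Step III (Inserting the edges):** Regard the two solutions as pairings of one set of stubs. Repeatedly move their common pairs into $G$ and apply the next property, until no pair remains.

**Property 3.3** *Let $M,M^*$ be disjoint pairings of one set of stubs, both solutions for $G$, and let $e^*\in M^*$. At most three 3-switchings lead from $M$ to a solution containing the pair $e^*$. If $r$ is uniform, one 3-switching or two 2-switchings suffice.*

**Step IV (Refining the switchings):** If $r$ is uniform, refine each 3-switching of Step III by the next property.

**Property 3.4** *If $r$ is uniform, every 3-switching can be replaced by at most three 2-switchings.*

These properties give the main results. The first is immediate from Property 3.1.

**Theorem 3.1** *A solution of EVAP$(r,2)$ is optimal if and only if it admits no 5-reduction.* □

**Theorem 3.2** *Any two solutions $F,F^*$ of EVAP$(r,2)$ with the same degrees, optimal or not, are joined by at most $3|F-F^*|$ 3-switchings. If $r$ is uniform, the same holds with 2-switchings.*

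**Theorem 3.3** *Any two optimal solutions $F,F^*$ of EVAP$(r,2)$ are joined by at most $7|F-F^*|$ 3-exchanges. If $r$ is uniform, the same holds with 2-exchanges.*

**Proof of Theorems 3.2 and 3.3:** After the common edges are moved into $G$, both solutions have $d=|F-F^*|$ edges. Step II has at most $2d$ rounds, each with at most two operations. Steps III and IV do not require optimality, and together they use at most three operations for each of the $d$ pairs. □

**Corollary 3.1** *Let $F$ be optimal for $G$, and let $G'$ arise from $G$ by inserting or deleting one edge $e$. Then $G'$ has an optimal solution $F'$ with $|F-F'|\le5$ and $|F'-F|\le5$.*

**Proof:** The set $F$, or $F+e$ in the case of deletion, is a solution for $G'$ whose size exceeds the optimum by at most one. Apply at most one 5-reduction. □

## 4 Step I

Let $A$ cover $K$. A cut $X$ is *tight* if $h_{K,A}(X)=0$. It is *critical* if it is tight or is a fragment with $A(X)=1$. No cover of $K$ has fewer stubs than $A$ in a critical set. Moreover, $A-a$ is a cover if and only if $a$ lies in no critical set.

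**Lemma 4.1** *If a stub $a$ lies in a critical set, then there is a critical set $T_a$ containing $a$ that is contained in all others containing $a$. Hence moving $a$ to any vertex of $T_a$ gives a cover.*

**Proof:** We show that $X\cap Y$ is critical whenever $X$ and $Y$ are critical and contain $a$. If both are tight, then (2.3) is impossible, and (2.2) shows that $X\cap Y$ is tight.

A critical fragment with boundary $v$ is a single component of $K-v$, since each component in it needs a stub. With Lemma 2.1, this shows that all critical sets are connected. Let $Y$ be a critical fragment with boundary $v$. If $v\notin X$, then $X\subseteq Y$. So assume $v\in X$; we prove $Y\subseteq X$.

Suppose that $X$ is tight and $Y-X\ne\emptyset$. The set $Y-X$ has no stub, and all its neighbors are in $X$. Therefore
$$c_K(X)+A(X)=\bigl(c_K(X\cup Y)+A(X\cup Y)\bigr)+c_K(Y-X).$$
The two terms on the right are positive, and are at least $r(X\cup Y)$ and $r(Y-X)$ respectively. One of these requirements is at least $r(X)$, contradicting tightness.

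Suppose instead that $X$ is a critical fragment with boundary $w$. If $w\notin Y$, then $Y\subseteq X$. If $w\in Y$, then $X\cup Y$ has no neighbor and only one stub, so it equals $V$. The fragment $V-Y-v$ then has no stub, a contradiction. □

The following is essentially Property 3.1 of [7].

**Lemma 4.2** *Every cover $A$ of $K$ contains a cover of minimum size.*

**Proof:** Choose a minimum cover $B$ minimizing $\sum_v|A(v)-B(v)|$. Suppose that $B(u)>A(u)$, and let $a\in B$ be at $u$. The set $T_a$ for the cover $B$ exists and satisfies $B(T_a)\le A(T_a)$. So it contains a vertex $w$ with $B(w)<A(w)$. Moving $a$ to $w$ contradicts the choice of $B$. □

If $T_a$ is tight, call an edge of $K$ *inner* when it is inside $T_a$. If $T_a$ is not tight, call an edge *inner* when it has an end in $T_a$.

**Lemma 4.3** *Let $A$ cover $K$, and let $a\in A$ lie in a critical set.*

(i) *An inner edge $g$ is inside every tight cut containing $a$, and $(A-a)\cup S(g)$ covers $K-g$.*

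(ii) *If a set $N$ of edges of $K$ has no inner edge, then $T_a$ is critical for the cover $A\cup S(N)$ of $K-N$.*

**Proof:** (i) A tight cut $X$ containing $a$ contains $T_a$. If $T_a$ is not tight, the connected set $X$ contains it properly, and so contains its boundary. In both cases $g$ is inside $X$. By (2.4), no cut containing $a$ is tight for the cover $A\cup S(g)$ of $K-g$. A fragment of $K-g$ whose only stub is $a$ would be a critical fragment of $K$. It would then contain $T_a$, and with it a stub of $g$, which is impossible. Hence $a$ can be deleted.

(ii) If $T_a$ is tight, use (2.4). Otherwise $T_a$ remains a fragment and receives no new stub. □

**Proof of Property 3.1:** Let $F$ be non-optimal and $H=G+F$. By Lemma 4.2, there are stubs $a_1,a_2$ such that $S(F)-\{a_1,a_2\}$ covers $G$.

Start with $F_0=\emptyset$, $K=H$ and the cover $A=\emptyset$. To *open* an edge of $F-F_0$ means to delete it from $K$, add it to $F_0$, and add its stubs to $A$. For $i=1,2$ do the following.

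1. Open the edge of $a_i$, unless it is already open.
2. If $a_i$ lies in a critical set, open an edge of $F-F_0$ that is inner for $a_i$.
3. Delete $a_i$ from $A$.

The inner edge exists by Lemma 4.3(ii), because $a_i$ can be deleted from the cover $A\cup S(F-F_0)$ of $G$. By Lemma 4.3(i), $A$ remains a cover of $K$. At the end we have $1\le j:=|F_0|\le4$ and a cover $A$ of $K=H-F_0$ with $|A|=2j-2$.

If $p(K-v)\le j$ for all $v$, Theorem 2.1 replaces $F_0$ by at most $j-1$ edges. Otherwise, for some $v$, we have $p(K-v)=j+1$ and all edges of $F_0$ are bridges of $H-v$. Since $F$ is not optimal, $p(G-v)\le|F|$. So some $g\in F-F_0$ is not a bridge of $H-v$ (it may be incident with $v$).

The graph $K-g$ has a cover of size $2j$. By Theorem 2.1, we can replace $F_0+g$ by at most $j$ edges unless, for some $w$, all $j+1$ of these edges are bridges of $H-w$. In that case $w\ne v$ and $p(K-w)=j+1$.

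To exclude this case, list the $j$ components of $K-v$ that avoid $w$, and the $j$ components of $K-w$ that avoid $v$. Each is a fragment of $K$ and a component of $K-\{v,w\}$, so any two are equal or disjoint. A set on both lists has no neighbor, and thus contains at least two stubs. Hence $|A|\ge2j$, a contradiction. □

## 5 Step II

**Proof of Property 3.2:** Call a vertex $w$ *short* if $d_F(w)<d_{F^*}(w)$. Short vertices exist because $|F|=|F^*|$. Let $e=aa'\in F$ have its stub $a$ at $u$. Put $H=G+F$ and $K=H-e$, and consider the cover $\{a,a'\}$ of $K$.

A graph covered by a single stub is feasible, since one side of each cut, and one of any two disjoint fragments, misses the stub. As $F$ is optimal, $T=T_a$ therefore exists. Also $a'\notin T$. Otherwise $T$ would be tight and $h_K(V-T)=-2$, although $V-T$ has no stub.

**Case 1: $T$ contains a short vertex $w$.** Moving $a$ to $w$ gives a cover $B$ of $K$ with its two stubs at different vertices. For each $v$, either $p(K-v)=1$, or $p(K-v)=2$ and both stubs avoid $v$. So $\varphi_{K,B}\le1$, and $F-e+wa'$ is a solution by Lemma 2.4.

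**Case 2: $T$ contains no short vertex.** Fix a short vertex $w$. The cover $S(F)$ of $G$ has more stubs in $T$ than $S(F^*)$ has, so $T$ is not critical for it. By Lemma 4.3(ii), $F-e$ contains an inner edge $g$.

*It suffices that $e$ or some such $g$ is $w$-admissible in $H$.* To see this, let $B$ arise from $S(\{e,g\})$ by moving $a$ to $w$. By Lemma 4.3(i), $B$ covers $K-g$. By (2.1), the function $\varphi_{K-g,S(\{e,g\})}$ is at most $1$ everywhere and at most $0$ at $w$. Thus $\varphi_{K-g,B}\le1$, and Lemma 2.4 gives the required 2-exchange.

Suppose that $T$ is tight. If $g$ were a bridge of $K[T]$, both sides of this bridge would be tight by Lemma 2.1, contrary to the minimality of $T$. So $g$ lies on a cycle in $T$ and is $w$-admissible.

Suppose that $T$ is not tight, so it is a fragment with some boundary $v$. If $g$ were a bridge of $K$, each side would contain exactly one stub and be tight, contrary to Lemma 4.3(i). So $g$ lies on a cycle of $K$, necessarily within $T\cup\{v\}$. We are done unless $w=v$.

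In that last case $e$ is a bridge of $H-w$, with sides $T$ and, say, $Q$. Since
$$\varphi_{G,S(F)}(w)<\varphi_{G,S(F^*)}(w)\le1,$$
some $g'\in F$ is $w$-admissible by (2.1). If $g'$ is inside $T$, it is inner and we are done. Otherwise it lies on a cycle of $H[Q]$, and Lemma 2.3 gives a 2-switching of $g$ and $g'$. By Lemma 2.2(i) applied to $K$, this switching makes $K-w$ connected. Thus $e$ becomes $w$-admissible, and no degree changes. Repeat the argument for the new solution with the same $e$, $a$ and $w$. Now a single 2-exchange suffices, in either case. □

## 6 Step III

This section proves Property 3.3. Let $e^*=ab$, and let $e=aa'$ and $f=bb'$ be the pairs of $M$ containing $a$ and $b$. Put
$$f^*=a'b',\qquad M_0=M-\{e,f\},\qquad H=G+M,\qquad H'=G+M_0+e^*+f^*.$$
We may assume that $H'$ is not feasible. Obstacles refer to the switch from $H$ to $H'$, and are taken to contain $a$ and $b$. Call a vertex *bad* if it is separating in $H'$. By (2.5), a bad vertex $v$ has exactly two branches in $H'$, namely $L_v\ni e^*$ and $L'_v\ni f^*$.

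**Claim 6.1** *Suppose that $D\subseteq M_0$ satisfies the following.*

(a) *Every obstacle has an edge of $D$ inside it.*

(b) *For every bad $v$, there is $g\in D$ in $L_v$ such that $g$ or $f^*$ is $v$-admissible in $H'$.*

*Then one $(|D|+2)$-switching leads from $M$ to a solution containing $e^*$.*

**Proof:** Put $K=H'-D-f^*$ and $A=S(D+f^*)$. By (2.4), $h_{K,A}(X)$ equals $h_H(X)+2i_{D+e+f}(X)$, less $2$ if $a,b\in X$. It can be negative only for an obstacle violating (a).

If $v$ is not bad, put $N_v=D+f^*$. If $v$ is bad, obtain $N_v$ from this pairing by switching $g$ and $f^*$. Then $b_{K+N_v}(v)=1$ by Lemma 2.2(i), and Lemma 2.4(b) applies. □

**Claim 6.2** *Every obstacle has an edge of $M_0$ inside it. If $g\in M_0$ is inside an inclusion-minimal obstacle $Z$, then for every bad $v\notin Z$ the edge $g$ lies in $L_v$ and is $v$-admissible in $H'$.*

**Proof:** If no edge of $M$ were inside an obstacle $Z$, then $h_{G+M^*}(Z)\le h_H(Z)-2<0$, because $e^*$ is inside $Z$.

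For the second assertion, $H'[Z]$ is connected and contains $e^*$, so it suffices to find a cycle through $g$ in it. Suppose that $g$ is a bridge of $H[Z]$. Both sides have $h_H\le1$ by Lemma 2.1. By minimality neither side contains both $a$ and $b$, so $e^*$ joins them. □

**Claim 6.3** *Let $v$ be a bad vertex with $L_v$ inclusion-minimal. Then $L_v$ contains an edge of $M_0$, and every edge in $L_v$ lies in $L_w$ for all bad $w$.*

**Proof:** If $f^*$ is a loop at $v$, then $f^*\notin M^*$. So $M_0\ne\emptyset$, and all its edges lie in $L_v$. Otherwise both branches meet $V$, and an edge of $M^*$ joins them. Its stub in $L_v$ is none of $a,b,a',b'$, so it belongs to an edge of $M_0$ in $L_v$.

Suppose that an edge lies in both $L_v$ and $L'_w$. Then $L_v$ meets both $w$-branches, so $w\in L_v$. Similarly $v\in L'_w$. Hence $L_w$ avoids $v$, and $L_w\subseteq L_v-w$. This contradicts the choice of $v$. □

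We distinguish three cases.

**Case 1: a minimal obstacle $Z$ contains a bad vertex $w$.** For every obstacle $Z'$ containing $w$, the connected set $V-Z'$ lies in $L'_w$, so $L_w\cap V\subseteq Z'-w$. An obstacle avoiding $w$ would lie in $L_w\cap V\subseteq Z-w$, contrary to minimality. Hence every edge in $L_w$ is inside every obstacle.

Take an edge $g\in M_0$ from Claim 6.3 and put $D=\{g\}$. Then (a) holds. Condition (b) holds at bad vertices outside $Z$ by Claim 6.2. It holds at those in $Z$ by Claim 6.3, because $f^*$ lies on a cycle of $H'[V-Z]$. One 3-switching suffices.

**Case 2: obstacles exist, but no minimal obstacle contains a bad vertex.** Take a minimal obstacle $Z_1$ and an edge $g_1\in M_0$ inside it. By Claim 6.2, (b) holds whenever $g_1\in D$. If $g_1$ is inside every obstacle, one 3-switching suffices.

For any two obstacles $X,Y$, the edges $e$ and $f$ join $X\cap Y$ to $V-(X\cup Y)$. So (2.3) fails and (2.2) holds. For uniform $r$, the failure of (2.3) means that $X$ and $Y$ are nested, and we are done. In general, distinct minimal obstacles $X,Y$ have $h_H(X\cap Y)\ge2$, and hence
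$$h_H(X\cup Y)=0,\qquad c_H(X-Y,Y-X)=0. \tag{6.1}$$

Suppose that $g_1$ is not inside a minimal obstacle $Z_2$, and take $g_2\in M_0$ inside $Z_2$. Let $Z_3$ be any further minimal obstacle. By (6.1) and (2.2), the set $Z_1\cap(Z_2\cup Z_3)$ is an obstacle, so $Z_1\subseteq Z_2\cup Z_3$. No edge joins $Z_2-Z_3$ to $Z_3-Z_2$, so $g_1$ is inside $Z_3$. Thus $D=\{g_1,g_2\}$ satisfies (a). With $T=Z_1\cup Z_2$, we obtain the following *exceptional outcome*, to which we return below.

> One 4-switching leads to a solution containing $e^*$. There is also a cut $T$ with $h_H(T)=0$ that contains $a$, $b$ and all ends of two edges of $M_0$, but neither $a'$ nor $b'$.

**Case 3: there is no obstacle.** Then $H'$ is $r$-edge-connected and has a bad vertex. Take $v$ as in Claim 6.3, and let $w\ne v$ be bad. If $w\in L_v$, the connected set $L'_v\cup\{v\}$ lies in $L'_w$, giving $L_w\subseteq L_v-w$. So $w\notin L_v$, and $L_v\cup\{v\}\subseteq L_w$. Since $H'$ has no bridge, every edge in $L_v$ is then $w$-admissible, and $f^*$ is $v$-admissible.

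It follows that Claim 6.1 applies with $|D|=1$ if $f^*$ or some edge of $M_0$ in $L_v$ is $v$-admissible in $H'$. Assume that none of these edges is. Then $v$ is the only bad vertex. Choose $g\in M_0$ in $L_v$.

Apply (2.1) to the graph $G+e^*$ and the two pairings $M^*-e^*$ and $M_0+f^*$. They give one and two $v$-branches respectively. So the second pairing has a $v$-admissible edge $g'$, which must be an edge of $M_0$ in $L'_v$. By Lemma 2.2(ii), both switches of $g,g'$ in $H'$ give feasible graphs. We show that one of them is also feasible when performed in $H$.

Put $X=L_v\cap V$ and $Y=L'_v\cap V$. A cycle through $g'$ in $H'-v$ avoids $f^*$, so it lies in a component $Q$ of $H[Y]$. In $H-v$, only $e$ and $f$ can leave $Q$. The stubs $a',b'$ are not both in $Q$, since $f^*$ is not $v$-admissible. So we may assume that $a'\in Q$, $b'\notin Q$, $a\in X$, and that $e$ is a bridge of $H-v$ with side $Q$.

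Let $X_a$ be the component of $H[X]$ containing $a$. If $b\notin X_a$, then no edge of $H-v$ leaves $X_a\cup Q$, although this set misses both ends of the non-loop edge $f$. This is impossible, so $H[X]$ has an $a$–$b$ path. With $e^*$ this path forms a cycle of $H'-v$, and therefore it avoids $g$.

Now $g$ lies on a cycle of $H'[X\cup\{v\}]$. Replacing $e^*$ by the path, if necessary, shows that $g$ lies on a cycle of $H[X\cup\{v\}]$. Lemma 2.3 gives a 2-switching of $g,g'$ in $H$. A second 2-switching, of $e$ and $f$, produces $e^*$.

**The exceptional outcome.** The assertion for uniform $r$ is now proved. It remains to replace a 4-switching from $M$ to a solution $N$ by at most three 3-switchings. Move the common pairs into $G$. We may assume that $M$ and $N$ are disjoint pairings of a set $S$ of eight stubs.

Apply the preceding analysis to $M$ with each pair of $N$, and to $N$ with each pair of $M$. If one of these eight applications is not exceptional, at most two 3-switchings create a common pair, and one more completes the transformation.

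Suppose that all eight are exceptional. Let $xy$ be a pair of either pairing, and let $x',y'$ be the partners of $x,y$ in the other. The complement of the corresponding cut $T$ contains exactly the stubs $x',y'$, and has $h_{G,S}=0$. By (2.4), a set with $h_{G,S}=0$ contains no pair of a solution.

If $M\cup N$ forms two alternating 4-cycles, then $x'y'$ is such a pair, a contradiction. Otherwise $M\cup N$ is an 8-cycle $0,1,\dots,7$. We then have cuts with $h_{G,S}=0$ whose stub sets are $\{0,3\}$, $\{3,6\}$ and $\{6,1\}$. For two sets with $h_{G,S}=0$ that share a stub, (2.3) fails, so their union has $h_{G,S}=0$ by (2.2). The union of the three cuts thus has $h_{G,S}=0$ and contains the pair $01$, again a contradiction. This proves Property 3.3. □

## 7 Step IV

**Proof of Property 3.4:** Let $r\equiv\ell$. After moving the common pairs into $G$, we may assume that the two solutions are disjoint pairings of a set $S$ of six stubs. Their union is a hexagon, so with indices modulo 3 we can write
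$$M=\{y_ix_{i+1}\mid i=0,1,2\},\qquad M^*=\{x_iy_{i+1}\mid i=0,1,2\}.$$

Put $h=h_{G,S}$. Call a cut *dangerous* if $h\le1$ on it, and call a pair of stubs *blocked* if it lies in a dangerous cut. Every cut has a side with at most three stubs. So by (2.4), $G+N$ is $\ell$-edge-connected if and only if the pairing $N$ has no blocked pair. In particular, $x_iy_j$ is not blocked for $i\ne j$. Define
$$\begin{aligned}
D_i&=\{x_iy_i,\ y_{i+1}x_{i+2},\ x_{i+1}y_{i+2}\},\\
M_i&=\{x_ix_{i+1},\ y_{i-1}y_i,\ y_{i+1}x_{i+2}\},\\
M_i^*&=\{x_{i-1}x_i,\ y_iy_{i+1},\ x_{i+1}y_{i+2}\}.
\end{aligned}$$
The two switches of the edges at $x_i$ and $y_i$ turn $M$ into $D_i$ and $M_i$, and turn $M^*$ into $D_i$ and $M_i^*$. If some $D_i$ is a solution, two 2-switchings suffice. Assume that none is.

By Lemma 2.2(iii), all graphs $G+M_i$ and $G+M_i^*$ are nonseparable. By the same lemma, if $M_i$ or $M_i^*$ is not a solution, then $G+D_i$ is nonseparable, and so $D_i$ has a blocked pair. Therefore
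$$\text{if $x_ix_j$ or $y_iy_j$ is blocked, then so are $x_iy_i$ and $x_jy_j$.} \tag{7.1}$$

For $i\ne j$, the pairings $M_i$ and $M_j^*$ share a pair. So $M,M_i,M_j^*,M^*$ is the required sequence unless $M_i\cup M_j^*$ contains a blocked pair. Apart from hexagon pairs, $M_i\cup M_j^*$ consists of one of $x_kx_{k+1}$, $y_ky_{k+1}$ for each $k$. The six choices of $(i,j)$ give all six such selections that use both letters.

Suppose that all six fail. Then either $x_kx_{k+1}$ and $y_ky_{k+1}$ are both blocked for some $k$, or all three pairs of one letter are blocked. By (7.1), the graph $B$ of blocked pairs has a 4-cycle or a vertex of degree three. We exclude both by the uncrossing method of [1, 10].

If dangerous cuts $X,Y$ share a stub and neither contains the other, then (2.3) gives
$$h(X)=h(Y)=1,\qquad h(X-Y)=0. \tag{7.2}$$

*A dangerous cut has at most two stubs.* A dangerous cut $X$ with more has exactly the three stubs of one letter, say $x_0,x_1,x_2$. By (7.1), there are dangerous cuts $Y_i$ with stub sets $\{x_i,y_i\}$. Applying (7.2) to $X$ and $Y_0$ gives $h(X-Y_0)=0$. Applying it to $X-Y_0$ and $Y_1$ gives $h(X-Y_0)=1$, a contradiction.

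Now let $tu$ and $tu'$ be distinct blocked pairs, contained in dangerous cuts $X$ and $Y$. The set $X\cup Y$ has exactly three stubs, so $h(X\cup Y)\ge2$, and (2.2) gives $h(X\cap Y)=0$. By (7.2), $h(X)=1$ and $X$ is partitioned into the tight cuts $X\cap Y\ni t$ and $X-Y\ni u$. Exactly $(\ell-1)/2$ edges of $G$ therefore join these two cuts. In particular $\ell$ is odd, so $\ell\ge3$.

Let $U$ be a component of $B$ with at least two edges. By the preceding paragraph, every $t\in U$ lies in a tight cut, and such a cut contains no second stub. By (2.2), the union of two such cuts that meet is tight. Hence each $t\in U$ lies in a unique maximal tight cut $T_t$, and these cuts are pairwise disjoint. They satisfy
$$c_G(T_t)=\ell-1,\qquad c_G(T_t,T_u)\ge(\ell-1)/2\quad\text{if $tu$ is blocked}.$$
So $B$ has no vertex of degree three. If $B$ had a 4-cycle, no edge of $G$ would leave the union of the four corresponding cuts. The complement of this union would have two stubs and $h=2-\ell<0$, which is impossible. □

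## 8 Sharpness and Other Connectivity Requirements

### 8.1 The Constants Five and Three

**Five edges are needed, even for $r\equiv2$.** Let $G$ consist of two trees. The first has edges
$$vx_1,\ vu_1,\ u_1x_2,\ vu_2,\ u_2x_3,\ vx_4,$$
and the second has edges
$$w_1w_2,\ w_1y_1,\ w_1y_2,\ w_2y_3,\ w_2y_4.$$
The set $F=\{x_1x_2,\ x_3x_4,\ y_2y_3,\ u_1y_1,\ u_2y_4\}$ is a solution, since $G+F$ is the cycle $vu_1y_1w_1w_2y_4u_2$ with three open ears. The set $\{x_iy_i\mid 1\le i\le4\}$ is a smaller solution.

Any solution with at most four edges is a perfect matching of the eight leaves, so it avoids $u_1y_1$ and $u_2y_4$. It must connect the five components of $G-v$, so it avoids $y_2y_3$. It also avoids $x_1x_2$ and $x_3x_4$, either of which would leave $v$ a cut vertex. Thus every reduction of $F$ deletes all five edges.

**Three edges are needed, even for requirements in $\{2,3\}$.** Let $G$ be a cycle $v_1v_2v_3v_4$ together with an isolated vertex $z$. Put $r=3$ on pairs of cycle vertices and $r=2$ otherwise. A solution has at least one stub at each $v_i$ and two at $z$. One with three edges cannot contain $v_iv_{i+1}$, since the cut $\{v_i,v_{i+1}\}$ would have size two. The optimal solutions are therefore exactly
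$$\{v_1v_3,\ zv_2,\ zv_4\}\quad\text{and}\quad\{v_2v_4,\ zv_1,\ zv_3\}.$$
They have the same degrees and no common edge.

### 8.2 Edge-Connectivity Alone

In this subsection a solution is any edge set $F$, loops allowed, for which $G+F$ is $r$-edge-connected. We still assume $r\ge2$.

**Theorem 8.1** *For $r$-edge-connectivity augmentation with $r\ge2$, a solution is optimal if and only if it admits no 4-reduction. The conclusions of Theorems 3.2 and 3.3 also hold. The constants four and, for general $r$, three are best possible.*

**Proof:** Omit fragments from the definition of a cover, so that critical means tight, and regard no vertex as separating. Theorem 2.2 replaces both Theorem 2.1 and Lemma 2.4. The proofs shorten as follows.

- In Section 4, the cover of size $2j-2$, with $j\le4$, gives the reduction at once.
- In Section 5, the cover $B$ gives the exchange without any admissibility condition.
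- In Section 6, there are no bad vertices and only Case 2 occurs.
- In Section 7, if no $D_i$ is a solution, then every $x_iy_i$ is blocked, so (7.1) holds.

The second example of Section 8.1 applies unchanged. For the constant four, let $r\equiv2$ and take the tree with edges $vx$, $vy$, $vx'$, $vy'$, $xx_1$, $xx_2$, $yy_1$, $yy_2$. Both $F=\{x_1x_2,\ y_1y_2,\ xx',\ yy'\}$ and $\{x_1x',\ y_1y',\ x_2y_2\}$ are solutions. A solution with three edges matches the six leaves. It contains neither $x_1x_2$ nor $y_1y_2$, since $vx$ or $vy$ would remain a bridge. So it is disjoint from $F$. □

In terms of edge-splitting, let $s$ have even degree in a multigraph on $V\cup\{s\}$ whose local edge-connectivities within $V$ are at least two. Then any two complete splittings at $s$ that preserve these connectivities are joined by 3-switchings that preserve them. For $\ell\ge2$, any two complete splittings that give $\ell$-edge-connected graphs on $V$ are joined by 2-switchings that preserve $\ell$-edge-connectivity.

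### 8.3 Triconnectivity

**Theorem 8.2** *For every $j$, there is an instance of EVAP$(8,3)$ with two optimal solutions not joined by $j$-exchanges, and an instance with a non-optimal solution that admits no $j$-reduction.*

**Proof:** Choose $t\ge\max\{4,j+1\}$ and take indices modulo $2t$. Let $G$ have the vertices $z$ and $v_i,u_i,w_i$. For each $i$, take eight parallel edges $v_iu_i$, eight parallel edges $w_iv_{i+1}$, and single edges $u_iw_i$, $u_iv_{i+1}$, $v_iw_i$ and $zv_i$. Put
$$X_i=\{w_{i-1},v_i,u_i\},\qquad Y_i=\{u_i,w_i\}.$$

A cut of size less than eight splits no $X_i$. Contracting these sets gives a wheel with $2t\ge8$ single spokes and triple rim edges. So the cuts of size less than eight are exactly the $X_i$ and their complements, and they have size seven.

The graph $G-z$ is biconnected. Each $v_i$ is adjacent to $z$, and each vertex of $Y_i$ is adjacent to both $v_i$ and $v_{i+1}$. So the only disconnecting sets of at most two vertices are the sets $\{v_i,v_{i+1}\}$. Each leaves two components, one of which is $Y_i$.

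A solution therefore needs a stub in every $X_i$ and in every $Y_i$, and has at least $t$ edges. Both
$$F_u=\{u_iu_{i+t}\mid 0\le i<t\}\quad\text{and}\quad F_w=\{w_iw_{i+t}\mid 0\le i<t\}$$
are solutions, and so are optimal. Every optimal solution has exactly one stub in each $Y_i$, exactly one in each $X_i$, and none outside the sets $Y_i$. Hence its stubs are either all the $u_i$ or all the $w_i$. Solutions of these two types share no edge, so no sequence of $j$-exchanges joins $F_u$ to $F_w$.

Finally, take $e\in F_w$. Then $F_u$ is a non-optimal solution for $G+e$. Any smaller solution, together with $e$, is an optimal solution of the second type for $G$, and so is disjoint from $F_u$. Every reduction of $F_u$ thus deletes all $t>j$ edges. □

## 9 Conclusion

For EVAP$(r,2)$, optimality can be tested on five edges at a time. The optimal solutions are linked by linearly many exchanges of three edges, or of two edges when $r$ is uniform. These constants are independent of the graph and of the size of the requirements, and no such constants exist for EVAP$(8,3)$.

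The results are structural and do not improve the known running times for finding one optimal solution. They also rely on parallel edges being allowed. It remains open whether the simplicity-preserving problem of [7, Section 8] has analogous bounds depending only on $\max r$, and whether the exchanges can be used to sample optimal solutions efficiently.
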